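\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\G{\Gamma}
\def\l{\lambda}
\def\s{\sigma}
\newcommand{\M}{{\cal M}}
\newcommand{\one}{{\bf 1}}
\newcommand{\halmos}{\hfill\mbox{$\Box$}\par\medskip}

\newtheorem{teo}{Theorem}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}

\begin{document}

\title{On $\a$-covariance operators and the existence of stable measures
in $C[0,1]$ and other Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\a$-covariance operator of a finite symmetric measure $\G$ on the unit
sphere of a separable Banach space is its operator of second moments.
Paulauskas asked for a description of $\a$-stable measures on $C[0,1]$ in terms
of these operators. We study how far such a description can go for symmetric
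laws with $1\le\a<2$. In every space which is not of stable type $\a$, in
particular in $C[0,1]$, neither this operator nor the moments of $\G$ up to any
fixed order decide whether $\G$ is the spectral measure of an $\a$-stable law.

For operators on $C[0,1]$ with a stationary kernel $\int\cos\l(t-s)F(d\l)$ we
prove two exact criteria. At least one $\G$ with this kernel generates an
$\a$-stable law if and only if an entropy integral of Dudley--Fernique type
converges. Every $\G$ with this kernel does so if and only if
$\sum_kF([k,k+1))^{1/2}<\infty$. The second condition already fails for the
Ornstein--Uhlenbeck kernel.
\end{abstract}

\section{Introduction}

In Gaussian theory the covariance has two tasks. It measures dependence, and in
infinite dimensions it also decides whether a distribution exists at all. A
continuous non-negative definite kernel on $[0,1]^2$ need not be the covariance
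of a Gaussian measure on $C[0,1]$, and for stationary kernels the theorem of
Dudley and Fernique says exactly when it is (see \cite{LT}). When a substitute
for covariance is proposed for laws with infinite variance, one may test it on
both tasks. This paper is about the second.

The substitute which we consider goes back to Paulauskas \cite{Paul76}. The
$\a$-covariance of a symmetric $\a$-stable ($S\a S$) vector in $\R^2$ is the
mixed second moment of its spectral measure. It was studied as a measure of
dependence in \cite{Paul13} and, under the name of spectral covariance, in
\cite{DP14} and \cite{DP17}. The definition makes sense in any real separable
Banach space $B$. Let $S$ be the unit sphere of $B$, and let $\M(B)$ be the set
of finite symmetric Borel measures on $S$. The {\it $\a$-covariance operator} of
$\G\in\M(B)$ is
$$
R_\G:B^*\to B,\qquad R_\G f=\int_S f(x)\,x\;\G(dx).
$$
As for the scalar $\a$-covariance in \cite{Paul13}, we do not normalize $\G$. We
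call $\G$ {\it $\a$-admissible} if
\begin{equation}\label{chf}
\exp\Big\{-\int|f(x)|^\a\,\G(dx)\Big\},\qquad f\in B^*,
\end{equation}
is the characteristic functional (ch.f.) of a Borel probability measure on $B$.
For $\a<1$ every $\G$ is $\a$-admissible, so {\it we assume throughout that
$1\le\a<2$}. In this range the geometry of $B$ matters. Recall that $B$ is of
stable type $\a$ if $\sum_j\theta_jx_j$ converges a.s.\ whenever
$\sum_j\|x_j\|^\a<\infty$, where $\theta_j$ are i.i.d.\ $S\a S$ variables. Write
$|x|_\a=(\sum_i|x_i|^\a)^{1/\a}$. The following alternative is known. Its second
part is the Maurey--Pisier theorem.

\begin{prop}\label{known1} {\rm (\cite{MaP}, \cite[Ch.~9]{LT})}
If $B$ is of stable type $\a$, then every $\G\in\M(B)$ is $\a$-admissible. If it
is not, then for every $n$ and $\delta>0$ some subspace of $B$ can be identified
with $\R^n$ in such a way that $|x|_\a\le\|x\|\le(1+\delta)|x|_\a$.
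\end{prop}

The space $C[0,1]$ contains $\ell^\a$, so it is not of stable type $\a$. In
\cite[Section 5, item 3]{Paul13} Paulauskas recalls an open problem from his work
of the 1970s (which we know only through this account): to describe the
$\a$-stable measures on $C[0,1]$ by means of $\a$-covariance operators. We are
not aware of later work on it. The known criteria for continuity of an $S\a S$
process $X$, due to Marcus and Pisier \cite{MP} and Talagrand \cite{Tal88},
\cite{Tal90}, use a different quantity, the scale parameter $d_X(s,t)$ of
$X(t)-X(s)$. This is an $L^\a(\G)$ distance, and it cannot be recovered from
$R_\G$.

The problem can be read in three ways.

{\it Does $R_\G$ decide whether $\G$ is $\a$-admissible?} We show that it does
only in spaces of stable type $\a$, where there is nothing to decide. In all
other spaces even the moments of $\G$ up to an arbitrary fixed order are not
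enough (Theorem \ref{thmB}). So on this reading the answer for $C[0,1]$ is
negative, and the two remaining readings differ from each other.

{\it Which operators belong to at least one stable measure?} For stationary
kernels on $[0,1]$ we give a necessary and sufficient entropy condition (Theorem
\ref{thmsome}). Formally, at $\a=2$, it is the condition of Dudley and Fernique.

{\it Which operators guarantee that the stable measure exists?} For stationary
kernels we again give a necessary and sufficient condition (Theorem
\ref{thmall}). It is much stronger than the entropy condition and does not depend
on $\a$. It also yields the best possible condition on the modulus of continuity
of a kernel which need not be stationary (Corollary \ref{cormod}).

Section 2 treats general Banach spaces and Section 3 treats $C[0,1]$. In Section
4 we show that stationarity cannot be dropped from Theorem \ref{thmsome} when
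$\a>1$, note a consequence for the central limit theorem, and say what remains
open.

\section{$\a$-covariance operators in Banach spaces}

\subsection{Random series}

It is convenient to construct measures on the unit ball and then move them to the
sphere. Let $\mu$ be a finite symmetric measure on the closed unit ball of $B$,
with total mass $|\mu|>0$. Define $\mu^\circ\in\M(B)$ by
$$
\int_S g\,d\mu^\circ=\int_{x\ne0}g(x/\|x\|)\,\|x\|^2\,\mu(dx).
$$
Then $\mu^\circ$ has the same second moments as $\mu$, and $\mu^\circ=\mu$ if
$\mu$ is carried by $S$. Moreover,
\begin{equation}\label{tilde}
\int|f|^\a d\mu^\circ=\int|f(\tilde x)|^\a\mu(dx),\qquad\mbox{where }\
\tilde x=\|x\|^{2/\a-1}x .
\end{equation}

Let $\tau_1<\tau_2<\dots$ be the points of a Poisson process of rate $|\mu|$ on
$(0,\infty)$, let $Y_i$ be i.i.d.\ with law $\mu/|\mu|$, and let $\e_i$ be
i.i.d.\ symmetric signs, the three sequences being independent. We use two
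standard facts (see \cite[Chs.~2, 4 and 5]{LT}).

\begin{description}
\item{(A)} (LePage representation and the It\^o--Nisio theorem.) The functional
$\exp\{-\int|f|^\a d\mu\}$ is a ch.f.\ on $B$ if and only if
$\sum_i\e_i\tau_i^{-1/\a}Y_i$ converges a.s.
\item{(B)} (Contraction principle.) If $x_i\in B$ and $\sum_i\e_ix_i$ converges
a.s., then so does any series obtained from it by multiplying the terms by
bounded scalars, deleting terms, or rearranging them.
\end{description}
We apply (B) conditionally on everything except the signs.

\begin{lem}\label{series}
{\rm (i)} If $\exp\{-\int|f|^\a d\mu\}$ is a ch.f.\ on $B$, then $\mu^\circ$ is
$\a$-admissible. This is the case, in particular, if
\begin{equation}\label{rootn}
\sup_n\, n^{-1/2}E\Big\|\sum_{i=1}^n\e_iY_i\Big\|<\infty .
\end{equation}

{\rm (ii)} Let $\mu\ge\sum_{j\ge1}w_j\pi_j$, where $w_j>0$ and $\pi_j$ are
symmetric probability measures. Let $V_j$ have law $\pi_j$ and let $\xi_j$ be
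standard exponential, all independent. If $\mu^\circ$ is $\a$-admissible, then
\begin{equation}\label{first}
\sum_{j\ge1}(w_j/\xi_j)^{1/\a}\,\tilde V_j\quad\mbox{converges a.s.}
\end{equation}
\end{lem}

{\it Proof of Lemma \ref{series}.} By (A) and (\ref{tilde}), $\mu^\circ$ is
$\a$-admissible if and only if $\sum_i\e_i\tau_i^{-1/\a}\tilde Y_i$ converges
a.s. Since $\|Y_i\|^{2/\a-1}\le1$, the first claim of (i) follows from (A) and
(B). Under (\ref{rootn}) and by the contraction inequality, the sum of
$\e_ii^{-1/\a}Y_i$ over any subset of $[2^l,2^{l+1})$ has expected norm at most
$C2^{l/2-l/\a}$. Hence $\sum_i\e_ii^{-1/\a}Y_i$ converges in mean, and so a.s. As
$\sup_ii/\tau_i<\infty$ a.s., (B) gives the convergence of the series in (A).

For (ii), generate each $Y_i$ in two steps. First draw a label, equal to $j\ge1$
with probability $w_j/|\mu|$ and to $0$ otherwise. Then draw $Y_i$ from $\pi_j$,
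or from the normalized remainder of $\mu$ if the label is $0$. The points
$\tau_i$ with labels $j\ge1$ form independent Poisson processes of rates $w_j$.
In the series $\sum_i\e_i\tau_i^{-1/\a}\tilde Y_i$ keep only the first term with
each label $j\ge1$, and order these terms by $j$. The new series converges a.s.\
by (B), and its terms have the same joint law as those of (\ref{first}). \halmos

\subsection{Measures with equal moments}

We say that two measures have the same moments up to order $m$ if they give the
same integral to $f_1(x)\cdots f_l(x)$ for all $1\le l\le m$ and
$f_1,\dots,f_l\in B^*$. For measures in $\M(B)$ and $m=2$ this means that their
$\a$-covariance operators coincide.

\begin{teo}\label{thmB}
Let $1\le\a<2$ and $m\ge2$. If a separable Banach space $B$ is not of stable type
$\a$, then $\M(B)$ contains two probability measures with the same moments up to
order $m$, exactly one of which is $\a$-admissible. Consequently,
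$\a$-admissibility is determined by the $\a$-covariance operator if and only if
$B$ is of stable type $\a$.
\end{teo}

The reason is that on the sphere of $\ell^\a$ the moments do not control the
total mass. For instance, the uniform law on the points
$k^{-1/\a}(\pm1,\dots,\pm1)$ of $\R^k$ has the same second moments as a measure
of mass $k^{1-2/\a}$ on the signed basis vectors. The next lemma extends this to
higher moments and to slightly perturbed spheres. It is a finite-dimensional dual
form of Kurzweil's result \cite{Kurz} that $\ell^\a$ has no separating
polynomial. Put $a=1/\a-1/2>0$.

\begin{lem}\label{block}
There is a constant $C=C(m,\a)$ such that for every $k>m$ with
$\eta_k:=Ck^{-a}\le1/2$ one can find $\delta_k\in(0,1)$ with the following
property. If a norm on $\R^k$ satisfies $|x|_\a\le\|x\|\le(1+\delta_k)|x|_\a$,
then its unit sphere carries symmetric measures $\pi$, $\pi'$ with the same
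moments up to order $m$ and with $|\pi|=1$, $|\pi'|\le\eta_k$.
\end{lem}

{\it Proof of Lemma \ref{block}.} Let $\Sigma_k=\{x\in\R^k:|x|_\a=1\}$ and
$$
p(x)=\Big(\sum_ix_i^2,\ \sum_ix_i^4,\ \dots,\ \sum_ix_i^{2m}\Big)\in\R^m .
$$
At a point of $\Sigma_{m+1}$ with distinct positive coordinates, the Jacobian of
$x\mapsto(|x|_\a^\a,p(x))$ is a non-zero multiple of a generalized Vandermonde
determinant with the distinct exponents $\a-1,1,3,\dots,2m-1$. So it does not
vanish, and $p(\Sigma_{m+1})$ contains a non-empty open set $O$. Adding zero
coordinates, we get $O\subset p(\Sigma_k)$ for all $k>m$. By equivalence of norms
in finite dimension, there is $C_0=C_0(m,\a)$ such that every polynomial $Q$ on
$\R^m$ of degree at most $m$ with $Q(0)=0$ satisfies
\begin{equation}\label{Q}
|Q(y)|\le C_0\max_j|y_j|\,\sup_O|Q|,\qquad y\in[-1,1]^m .
\end{equation}

Let ${\cal P}$ be the space of polynomials on $\R^k$ of degree at most $m$ which
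vanish at $0$, and let $P\in{\cal P}$. Average $P^2$ over all permutations and
changes of sign of the coordinates. The result is a symmetric polynomial of
degree at most $m$ in $x_1^2,\dots,x_k^2$, so it equals $Q(p(x))$ with $Q$ as in
(\ref{Q}). Clearly $\sup_O|Q|\le\max_{\Sigma_k}P^2$. This has two consequences.
First, if $P=0$ on $\Sigma_k$, then $Q=0$ and hence $P=0$. Thus
$\max_{\Sigma_k}|P|$ is a norm on ${\cal P}$. Second, at
$z=k^{-1/\a}(1,\dots,1)\in\Sigma_k$ all coordinates of $p(z)$ lie in
$[0,k^{-2a}]$, so
$$
\min_{\Sigma_k}P^2\le Q(p(z))\le C_0k^{-2a}\max_{\Sigma_k}P^2 .
$$
With $C=4\sqrt{C_0}$ this reads
$\min_{\Sigma_k}|P|\le(\eta_k/4)\max_{\Sigma_k}|P|$.

The polynomials in ${\cal P}$ with $\max_{\Sigma_k}|P|=1$ form a compact set.
Hence, for $\delta_k$ small enough, they all satisfy
$|P(x)-P(x/\|x\|)|\le\eta_k/4$ on $\Sigma_k$, for every norm as in the lemma. On
the unit sphere $S'$ of such a norm they then have $\min|P|\le\eta_k/2$ and
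$\max|P|\ge1/2$. Therefore
\begin{equation}\label{minmax}
\min_{S'}|P|\le\eta_k\max_{S'}|P|,\qquad P\in{\cal P}.
\end{equation}

The probability measures on $S'$, and the measures on $S'$ of mass at most
$\eta_k$, define by integration two compact convex subsets of the dual of
${\cal P}$. If these sets were disjoint, the separation theorem would give
$P\in{\cal P}$ with $\min_{S'}P>\max(0,\eta_k\max_{S'}P)$, contrary to
(\ref{minmax}). So they have a common point, which gives $\pi$ and $\pi'$.
Symmetrizing both measures preserves their masses and the equality of their
moments. \halmos

{\it Proof of Theorem \ref{thmB}.} Since $E\xi_1^{-1}=\infty$, for each $n\ge1$
there is an integer $D_n$ with
\begin{equation}\label{Dn}
P\Big(D_n^{-1}\sum_{i=1}^{D_n}\xi_i^{-1}\ge2^n\Big)\ge\frac12 .
\end{equation}
Let $k=k_n$ be a large integer, to be fixed below. By Proposition \ref{known1},
identify a subspace of $B$ with $\R^{kD_n}$ so that
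$|x|_\a\le\|x\|\le(1+\delta_k)|x|_\a$. Divide the coordinates into $D_n$ groups
of size $k$. Lemma \ref{block} gives measures $\pi_{n,i}$, $\pi'_{n,i}$ on the
unit sphere of the subspace spanned by the $i$th group. Put
$$
\G_n=\frac{2^{-n}}{D_n}\sum_{i=1}^{D_n}\pi_{n,i},\qquad
\G'_n=\frac{2^{-n}}{D_n}\sum_{i=1}^{D_n}\pi'_{n,i},\qquad
\G=\sum_n\G_n,\qquad \G'=\sum_n\G'_n .
$$
Then $\G$ and $\G'$ have the same moments up to order $m$, with $|\G|=1$ and
$|\G'|\le1/2$.

Let $X_n$ be independent finite-dimensional $S\a S$ vectors with spectral
measures $\G'_n$. Fix $\beta<\a$ so close to $\a$ that $1-\beta/\a<a\beta/\a$. We
have $\|x\|^\beta\le2^\beta\sum_l|x_l|^\beta$, and $|x|_\a\le1$ on the support of
$\G_n'$. So H\"older's inequality gives, with $c=c(\a,\beta)$,
$$
E\|X_n\|^\beta\le c\sum_{l=1}^{kD_n}\Big(\int|x_l|^\a\G'_n(dx)\Big)^{\beta/\a}
\le c\,(kD_n)^{1-\beta/\a}\eta_k^{\beta/\a}.
$$
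The right-hand side tends to $0$ as $k\to\infty$. Choose $k_n$ so that
$P(\|X_n\|>2^{-n})\le2^{-n}$. Then $\sum_nX_n$ converges a.s., and $\G'$ is
$\a$-admissible.

Suppose that some $\mu\in\M(B)$ with $\mu\ge\G$ is $\a$-admissible. By Lemma
\ref{series}(ii), the vectors
$$
W_n=\sum_{i=1}^{D_n}\Big(\frac{2^{-n}}{D_n\xi_{n,i}}\Big)^{1/\a}V_{n,i}
$$
tend to $0$ a.s., where $V_{n,i}$ has law $\pi_{n,i}$. For fixed $n$ the vectors
$V_{n,i}$ occupy disjoint groups of coordinates, and $|V_{n,i}|_\a\ge1/2$. Hence
$\|W_n\|^\a\ge2^{-\a}2^{-n}D_n^{-1}\sum_i\xi_{n,i}^{-1}$, and (\ref{Dn}) gives
$P(\|W_n\|\ge1/2)\ge1/2$. This is a contradiction.

It remains to make the masses equal. With $t=(1-|\G'|)/(1-|\pi'_{1,1}|)$, the
measures $\G+t\pi'_{1,1}$ and $\G'+t\pi_{1,1}$ have the same mass and the same
moments up to order $m$. The first is not $\a$-admissible, as just shown. The
second is, because $\pi_{1,1}$ is finite-dimensional. Dividing both by their mass
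proves the first assertion. The second follows from it and Proposition
\ref{known1}. \halmos

\section{Stationary kernels in $C[0,1]$}

From now on $B=C[0,1]$ with the supremum norm. The operator $R_\G$ is determined
by its kernel
$$
R_\G(s,t)=\int_Sx(s)x(t)\,\G(dx),
$$
which is continuous and non-negative definite. (In general it differs from the
bivariate $\a$-covariance of the values at $s$ and $t$, which is computed on the
Euclidean circle.) By Krein's extension theorem and Bochner's theorem, a non-zero
kernel which depends only on $t-s$ has the form
\begin{equation}\label{kernel}
R_\G(s,t)=r(t-s),\qquad r(h)=\int_{[0,\infty)}\cos\l h\;F(d\l),
\end{equation}
with a finite measure $F\ne0$. Given such an $F$, let $\M_F$ be the set of all
$\G\in\M(C[0,1])$ which satisfy (\ref{kernel}) for $s,t\in[0,1]$.

This set is never empty. Indeed, let $\mu_F$ be the image of the measure
$\pi^{-1}F(d\l)\,d\varphi$ on $[0,\infty)\times[0,2\pi)$ under the map which
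sends $(\l,\varphi)$ to the function $t\mapsto\cos(\l t+\varphi)$. Then
$\mu_F^\circ\in\M_F$.

\subsection{Kernels which belong to a stable measure}

For real $h$ put
$$
\s(h)^2=2(r(0)-r(h))=4\int\sin^2(\l h/2)\,F(d\l).
$$
Then $d(s,t)=\s(t-s)$ is a translation invariant pseudometric on $\R$. Let $N(u)$
be the least number of closed $d$-balls of radius $u$, centred in $[0,1]$, which
cover $[0,1]$. Put
$$
\psi_\a(y)=y^{1-1/\a}\quad(1<\a<2),\qquad \psi_1(y)=\ln(1+y).
$$
These functions are increasing and subadditive on $[0,\infty)$. We need the
following known results.

\begin{prop}\label{known2}
Let $X$ be an $S\a S$ process on $[0,1]$, $1\le\a<2$. Let $B_X(t,u)$ and $N_X(u)$
be the balls and the covering numbers of $([0,1],d_X)$.

{\rm (i) (\cite{Tal88}, \cite[Section 12.2]{LT})} If $X$ has bounded paths, then
there is a probability measure $\nu$ on $([0,1],d_X)$ with
$$
\sup_t\int_0^1\psi_\a\Big(\ln\frac1{\nu(B_X(t,u))}\Big)du<\infty .
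$$

{\rm (ii) (\cite{MP} for $\a>1$, \cite{Tal90} for $\a=1$)} Let $X$ be the real
harmonizable process whose finite-dimensional distributions are given by
{\rm (\ref{chf})} with $\mu_F$ in place of $\G$. If
$\int_0^1\psi_\a(\ln N_X(u))\,du<\infty$, then $X$ has a continuous version.
\end{prop}

\begin{teo}\label{thmsome}
Let $1\le\a<2$. The set $\M_F$ contains an $\a$-admissible measure, that is,
$r(t-s)$ is the kernel of the $\a$-covariance operator of some $S\a S$ measure on
$C[0,1]$, if and only if
\begin{equation}\label{entropy}
J_\a:=\int_0^1\psi_\a\big(\ln N(u^{\a/2})\big)\,du<\infty .
\end{equation}
In this case $\mu_F^\circ$ is $\a$-admissible.
\end{teo}

The necessity combines Proposition \ref{known2}(i) with Fernique's averaging over
translations. For the sufficiency we cannot bound $d_X^\a$ by a multiple of
$d^2$, since this is false even when $F$ is a point mass. We bound it by a series
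of dilates of $d^2$ and show that dilations cost little entropy.

\medskip

{\it Proof of Theorem \ref{thmsome}.} Let $\G\in\M_F$ be $\a$-admissible, and let
$X$ be the corresponding continuous process. On $S$ we have $|x(t)-x(s)|\le2$, so
$$
d(s,t)^2=\int|x(t)-x(s)|^2\G(dx)\le2^{2-\a}d_X(s,t)^\a .
$$
Thus $B_X(t,u)$ lies in the $d$-ball about $t$ of radius $\eta=2u^{\a/2}$.

Let $v$ be the Lebesgue measure of $A=\{h\in[-1,1]:\s(h)\le\eta\}$. Take a
maximal subset of $[0,1]$ with mutual $d$-distances greater than $2\eta$. It has
at least $N(2\eta)$ points, and the translates of $A$ by these points are
disjoint subsets of $[-1,2]$. Hence $v\le3/N(2\eta)$. For the measure $\nu$ of
Proposition \ref{known2}(i), Fubini's theorem gives
$\int_0^1\nu(B_X(t,u))\,dt\le v$. So $\nu(B_X(t,u))\le6/N(2\eta)$ for all $t$ in
a set of measure at least $1/2$, and therefore
$$
\psi_\a\big(\ln N(4u^{\a/2})\big)\le\psi_\a(\ln6)
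+2\int_0^1\psi_\a\Big(\ln\frac1{\nu(B_X(t,u))}\Big)dt .
$$
Integration over $u\in(0,1)$ and a change of variable give (\ref{entropy}).

Conversely, assume (\ref{entropy}). Multiplying $F$ by a constant affects neither
the assumption nor the conclusion, so we may suppose that $\s\le1$. For all real
$y$,
\begin{equation}\label{dilate}
|\sin y|^\a\le5\sum_{j\ge0}2^{-j\a}\sin^2(2^jy).
\end{equation}
Indeed, both sides are even and $\pi$-periodic. For $0<y\le\pi/2$, the term with
$2^jy\in(\pi/4,\pi/2]$ is at least $\frac12(2y/\pi)^\a\ge y^\a/5$.

Let $X$ be the process of Proposition \ref{known2}(ii). By (\ref{dilate}),
\begin{equation}\label{dX}
d_X(s,t)^\a=c\int\Big|\sin\frac{\l(t-s)}2\Big|^\a F(d\l)
\le C\sum_{j\ge0}2^{-j\a}d(2^js,2^jt)^2,
\end{equation}
with constants depending only on $\a$. Fix $u\in(0,1)$ and put $u_j=2^{j/2}u$.
For every $j\ge0$ with $u_j<1$, translation invariance allows us to divide
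$[0,2^j]$ into at most $2^jN(u_j^{\a/2})$ sets of $d$-diameter at most
$2u_j^{\a/2}$. Pull these partitions back to $[0,1]$ by the maps $t\mapsto2^jt$
and take their common refinement. If $s$ and $t$ lie in the same cell, then
$d(2^js,2^jt)^2\le4u_j^\a$ for all $j\ge0$; when $u_j\ge1$ this holds because
$\s\le1$. By (\ref{dX}), every cell has $d_X$-diameter at most $C'u$. Counting
the cells and using subadditivity, we get
$$
\psi_\a(\ln N_X(C'u))\le\sum_{j\ge0}\one(u_j<1)
\Big(\psi_\a(j)+\psi_\a\big(\ln N(u_j^{\a/2})\big)\Big).
$$
The integral of the right-hand side over $u\in(0,1)$ equals
$\sum_j2^{-j/2}(\psi_\a(j)+J_\a)$, which is finite. Hence $X$ has a continuous
version. Its law on $C[0,1]$ has the ch.f.\ $\exp\{-\int|f|^\a d\mu_F\}$: this
holds by definition for finitely supported $f$, and every $f$ is the weak$^*$
limit of a bounded sequence of these. By Lemma \ref{series}(i), $\mu_F^\circ$ is
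$\a$-admissible. \halmos

\subsection{Kernels which guarantee a stable measure}

Put $F_k=F([k,k+1))$ for $k=0,1,2,\dots$

\begin{teo}\label{thmall}
Let $1\le\a<2$. Every $\G\in\M_F$ is $\a$-admissible if and only if
\begin{equation}\label{sqrt}
\sum_{k\ge0}\sqrt{F_k}<\infty .
\end{equation}
If {\rm (\ref{sqrt})} fails, then $\M_F$ contains a measure which is not
$\a$-admissible for any $\a\in[1,2)$.
\end{teo}

For the necessity we split off from $F$ a sequence of random functions $V_j$,
bounded by $1$, whose frequencies lie close to an arithmetic progression. The
phases are pairwise independent, so the covariance does not notice them.
Nevertheless they nearly agree on a fine grid of points, and this lets us find a
single point at which many of the $V_j$ are large.

\medskip

{\it Proof of Theorem \ref{thmall}.} Assume (\ref{sqrt}) and let $\G\in\M_F$.
Regard the complex space $L^2(F)$ as a real Hilbert space with the inner product
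${\rm Re}\int g\bar h\,dF$. The functions $e_t(\l)=e^{i\l t}$ satisfy
$\langle e_s,e_t\rangle=r(t-s)$. So there is a real-linear map
$U:L^2(F)\to L^2(\G)$ of norm at most $1$ which sends $e_t$ to the function
$x\mapsto x(t)$ for every $t\in[0,1]$: it is an isometry on the closed span of
these $e_t$ and zero on the orthogonal complement. With
$g_{k,n}(\l)=i^n(\l-k)^n\one_{[k,k+1)}(\l)$ we have $\|g_{k,n}\|\le\sqrt{F_k}$
and
$$
e_t=\sum_{k,n\ge0}\frac{t^n}{n!}\big(\cos kt\cdot g_{k,n}+\sin kt\cdot ig_{k,n}\big).
$$
Applying $U$ and renumbering the terms, we get $x(t)=\sum_l\zeta_l(x)y_l(t)$ in
$L^2(\G)$, where $y_l\in C[0,1]$ and
$$
K:=\sum_l\|\zeta_l\|_{L^2(\G)}\|y_l\|\le2e\sum_k\sqrt{F_k}<\infty .
$$
For $\G$-almost every $x$ the series $\sum_l\zeta_l(x)y_l$ converges absolutely
in $C[0,1]$, and its sum is $x$, since the two agree at rational points.
Therefore, for $Y_i$ with law $\G/|\G|$,
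$$
E\Big\|\sum_{i=1}^n\e_iY_i\Big\|\le\sum_l\|y_l\|\,
E\Big|\sum_{i=1}^n\e_i\zeta_l(Y_i)\Big|\le K|\G|^{-1/2}\sqrt n .
$$
By Lemma \ref{series}(i), $\G$ is $\a$-admissible.

Now suppose that $\sum_k\sqrt{F_k}=\infty$. We proceed in four steps.

\smallskip
{\it Step 1. The frequencies.} We define finite sets of integers $I_j$ and lengths
$h_j$ by induction, starting from $h_0=1$. Given $h_{j-1}$, take an integer
$q_j\ge4\pi/h_{j-1}$. The series $\sum\sqrt{F_k}$ diverges on some residue class
$p_j+q_j\Z$. So this class contains a finite set $I_j$, disjoint from the earlier
sets, on which $F_k>0$ and for which
\begin{equation}\label{Ij}
\min I_j\ge\frac{2^{j+2}}{h_{j-1}},\qquad s_j:=\sum_{k\in I_j}\sqrt{F_k}\ge1 .
\end{equation}
Put $\Lambda_j=1+\max I_j$ and $h_j=2^{-j}/(20\Lambda_j)$. Then
$h_j\le h_{j-1}/2$. For $k\in I_j$ write $k=p_j+l_kq_j$.

\smallskip
{\it Step 2. The measure.} For $k\in\bigcup_jI_j$ let $\l_k$ have the law
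$F(\,\cdot\cap[k,k+1))/F_k$, and let $\varphi_j$, $\theta_j$ be uniform on
$[0,2\pi)$, all these variables being independent. Define
$$
V_j(t)=\frac1{s_j}\sum_{k\in I_j}\sqrt{F_k}\,\cos(\l_kt+\varphi_j+l_k\theta_j).
$$
The $V_j$ are independent, their laws $\pi_j$ are symmetric, $\|V_j\|\le1$ and
$|V_j'|\le\Lambda_j$. The integers $l_k$, $k\in I_j$, are distinct, so averaging
over $\varphi_j$ and $\theta_j$ removes all cross terms:
$$
EV_j(s)V_j(t)=\frac1{2s_j^2}\int_{\Delta_j}\cos\l(t-s)\,F(d\l),\qquad
\Delta_j=\bigcup_{k\in I_j}[k,k+1).
$$
Let $w_j=(j+2)^{-1}\ln^{-2}(j+2)$. Then $w_j<1$ and
\begin{equation}\label{w}
\sum_jw_j<\infty,\qquad\sum_jw_j\ln(1/w_j)=\infty .
\end{equation}
The sets $\Delta_j$ are disjoint and $s_j\ge1$, so
$F'=\big(1-\sum_jw_j(2s_j^2)^{-1}\one_{\Delta_j}\big)F$ is a non-negative
measure. Put
\begin{equation}\label{badmu}
\mu=\mu_{F'}+\sum_{j\ge1}w_j\pi_j .
\end{equation}
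This is a finite symmetric measure on the unit ball with
$\int x(s)x(t)\,\mu(dx)=r(t-s)$. Hence $\mu^\circ\in\M_F$. The construction does
not involve $\a$.

\smallskip
{\it Step 3. A random point.} We define nested random intervals
$T_j=[t_j,t_j+h_j]$, starting from $T_0=[0,1]$. Given $T_{j-1}$, let $z_j$ be the
least $z\ge t_{j-1}$ with $q_jz+\theta_j\in2\pi\Z$. By the choice of $q_j$ it
lies in the left half of $T_{j-1}$. For every $k\in I_j$,
$$
\l_kz_j+\varphi_j+l_k\theta_j\equiv(\l_k-k)z_j+(p_jz_j+\varphi_j)\pmod{2\pi},
$$
and $0\le(\l_k-k)z_j\le1$. So on the event
$$
G_j=\{p_jz_j+\varphi_j\in[-1,0]+2\pi\Z\}
$$
we have $V_j(z_j)\ge\cos1>0.54$, and there we put $t_j=z_j$. Outside $G_j$, let
$t_j$ be the first point of the closed left half of $T_{j-1}$ at which $V_j$
attains its maximum over that half. By (\ref{Ij}), the mean of $V_j$ over that
half is at most $4/(h_{j-1}\min I_j)\le2^{-j}$ in absolute value. So in this case
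$V_j(t_j)\ge-2^{-j}$.

In both cases $T_j\subset T_{j-1}$, and $V_j$ varies by at most
$\Lambda_jh_j=2^{-j}/20$ on $T_j$. At the common point $t^*$ of all $T_j$ we
therefore have
\begin{equation}\label{point}
V_j(t^*)\ge\frac12\ \mbox{ on }G_j,\qquad V_j(t^*)\ge-2^{1-j}\ \mbox{ always.}
\end{equation}
The point $z_j$ is a function of $\theta_j$ and of the variables used in
$V_1,\dots,V_{j-1}$, and $\varphi_j$ is independent of these. Hence the events
$G_j$ are independent, each of probability $1/(2\pi)$.

\smallskip
{\it Step 4. Divergence.} Fix $\a\in[1,2)$. Let $\xi_j$ be i.i.d.\ standard
exponential variables, independent of all the above, and put
$b_j=(w_j/\xi_j)^{1/\a}$. The factor $\|V_j\|^{2/\a-1}$ is at most $1$, and on
$G_j$ it is at least $1/2$. By (\ref{point}),
\begin{equation}\label{lower}
\sum_{j\le n}b_j\tilde V_j(t^*)\ge\frac14\sum_{j\le n}b_j\one_{G_j}
-\sum_{j\le n}2^{1-j}b_j .
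\end{equation}
Since $P(b_j>1)\le w_j$, the last sum is a.s.\ bounded, by (\ref{w}) and the
Borel--Cantelli lemma. The variables $b_j\one_{G_j}$ are independent and
non-negative, and
$$
E\min(1,b_j\one_{G_j})\ge\frac1{2\pi}E\min\Big(1,\frac{w_j}{\xi_j}\Big)
\ge\frac1{2\pi e}\,w_j\ln\frac1{w_j}.
$$
By (\ref{w}) and the three series theorem, their sum is a.s.\ infinite. So
(\ref{lower}) shows that the partial sums of (\ref{first}) are a.s.\ unbounded in
$C[0,1]$. By Lemma \ref{series}(ii), $\mu^\circ$ is not $\a$-admissible. \halmos

The theorem also tells us how much smoothness of a general kernel is needed.

\begin{cor}\label{cormod}
Let $1\le\a<2$, and let $\omega$ be continuous, concave and increasing on
$[0,\infty)$ with $\omega(0)=0$. Every $\G\in\M(C[0,1])$ with
\begin{equation}\label{modulus}
R_\G(t,t)-2R_\G(s,t)+R_\G(s,s)\le\omega(|t-s|)^2,\qquad s,t\in[0,1],
\end{equation}
is $\a$-admissible if and only if $\sum_{j\ge0}2^{j/2}\omega(2^{-j})<\infty$.
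\end{cor}

{\it Proof of Corollary \ref{cormod}.} Let the series converge, let $\G\ne0$
satisfy (\ref{modulus}), and put $W=n^{-1/2}\sum_{i\le n}\e_iY_i$. By continuity,
$$
\|W\|\le|W(0)|+\sum_{j\ge0}\max_{0\le l<2^j}|W((l+1)2^{-j})-W(l2^{-j})| .
$$
Bounding each maximum by the square root of the sum of squares, we get
$E\|W\|\le1+|\G|^{-1/2}\sum_j2^{j/2}\omega(2^{-j})$. So (\ref{rootn}) holds.

Let the series diverge. By the theorem of Bernstein and Stechkin (see
\cite[Ch.~II]{Kahane}), there is then a real $2\pi$-periodic function $g$ with
$|g(t)-g(s)|\le\omega(|t-s|)$ and $\sum_k|\hat g(k)|=\infty$. Let $F$ have mass
$2|\hat g(k)|^2$ at each integer $k\ge1$. Parseval's identity gives
$\s(h)\le\omega(|h|)$, so all measures in $\M_F$ satisfy (\ref{modulus}). By
Theorem \ref{thmall}, one of them is not $\a$-admissible. \halmos

Let us compare these results with earlier ones. The two sufficiency proofs use
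classical devices; for the division of the spectrum of a weakly stationary
process into intervals of equal length, see Kawata and Kubo \cite{KK}. The
condition of Corollary \ref{cormod} is the one which appears in the work of Hahn
\cite{Hahn} and of Hahn and Klass \cite{HK} on sample continuity and the central
limit theorem for square integrable processes. The idea of mixing bounded random
functions with peaks at widely separated scales goes back to Strassen and Dudley
\cite{SD}. What is new in Theorem \ref{thmall} is that the kernel is reproduced
exactly, that no regularity of $F$ is assumed, and that the example rules out
every index $\a\in[1,2)$.

\subsection{Examples}

Theorems \ref{thmsome} and \ref{thmall} divide stationary kernels into three
classes. Under (\ref{sqrt}) the stable measure always exists. If (\ref{entropy})
fails, it never exists. In all other cases the kernel does not decide.

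\medskip
{\bf Example 1.} Let $r(h)=\exp(-|h|^\gamma)$ with $0<\gamma<2$. Then $N(u)$
grows like a power of $1/u$, so (\ref{entropy}) holds. The numbers $F_k$ are of
exact order $k^{-1-\gamma}$, so (\ref{sqrt}) holds if and only if $\gamma>1$. In
particular, the Ornstein--Uhlenbeck kernel $e^{-|t-s|}$ is the covariance of a
Gaussian measure on $C[0,1]$, and it is the $\a$-covariance kernel of an $S\a S$
measure for each $\a\in[1,2)$. Yet it is also the kernel of a measure $\G$ which
is not $\a$-admissible for any of these $\a$.

\medskip
{\bf Example 2.} For $\kappa>0$ let
$r(h)=(\kappa+1)^{-\kappa}-(\ln(1/|h|))^{-\kappa}$ if $|h|\le e^{-\kappa-1}$, and
$r(h)=0$ otherwise. This function is convex on $[0,\infty)$, so it has the form
(\ref{kernel}) by P\'olya's criterion. Here $\ln N(u)$ is of exact order
$u^{-2/\kappa}$ as $u\to0$. By Theorem \ref{thmsome}, $r(t-s)$ is the
$\a$-covariance kernel of an $S\a S$ measure on $C[0,1]$ if and only if
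$$
\kappa>\a-1 .
$$
By the Dudley--Fernique theorem, it is the covariance of a Gaussian measure if
and only if $\kappa>1$. Thus different indices $\a\in[1,2)$ have different
classes of $\a$-covariance operators of stable measures, and each of these
classes contains operators which are not Gaussian covariances.

\section{Extensions and open problems}

1) Without stationarity, condition (\ref{entropy}) is not sufficient when $\a>1$.
Let $1<p<\a$ and $1/p+1/p'=1$. Regard $\ell^p$ as an isometric subspace of
$C[0,1]$, with unit vector basis $y_i$, and let $\G_0$ have mass
$\frac12i^{-\a/p}$ at each of the points $\pm y_i$. The pseudometric of its
kernel is given by $d(s,t)^2=\sum_ii^{-\a/p}(y_i(t)-y_i(s))^2$, and $(y_i(t))_i$
lies in the unit ball of $\ell^{p'}$. By \cite{Carl}, the dyadic entropy numbers
of the diagonal operator $(i^{-\a/(2p)})$ from $\ell^{p'}$ to $\ell^2$ are
$O(n^{-b})$ with $b=(\a+p-2)/(2p)$. So $\ln N(u)=O(u^{-1/b})$, and
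(\ref{entropy}) holds because $2b-(\a-1)=(2-\a)(p-1)/p>0$.

On the other hand, any $\G$ with $R_\G=R_{\G_0}$ is carried by $\ell^p$, since
every functional which annihilates $\ell^p$ vanishes $\G$-almost everywhere. The
same would be true of an $S\a S$ vector $X$ with spectral measure $\G$. The
coordinates in $\ell^p$ satisfy
$\int|x_i|^\a\G(dx)\ge\int x_i^2\,\G(dx)=i^{-\a/p}$, so
$E\|X\|^p\ge c\sum_i1/i=\infty$. This is impossible, since $\|X\|$ has finite
moments of all orders below $\a$.

\medskip
2) The measure (\ref{badmu}) also gives a counterexample to the central limit
theorem. If $Y$ has law $\mu/|\mu|$, then $|\mu|^{1/2}Y$ is a symmetric,
uniformly bounded, continuous process with covariance $r(t-s)$. The central limit
theorem in $C[0,1]$ would imply (\ref{rootn}) (see \cite[Section 10.1]{LT}), and
then $\mu^\circ$ would be $\a$-admissible. So every stationary covariance which
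violates (\ref{sqrt}) is the covariance of a uniformly bounded continuous process
for which the central limit theorem fails.

\medskip
3) We have not obtained exact criteria for general non-stationary kernels. There
we have only Theorem \ref{thmB} and Corollary \ref{cormod}. Since $C[0,1]$
contains every separable Banach space isometrically, such criteria would have to
cover all these spaces at once. Kernels with stationary increments, and kernels
invariant under a compact non-abelian group, seem to be the natural next cases.

\begin{thebibliography}{99}

\bibitem{Carl} B. Carl, Entropy numbers of diagonal operators with an application
to eigenvalue problems, {\it J. Approx. Theory} {\bf 32} (1981), 135--150.

\bibitem{DP14} J. Damarackas and V. Paulauskas, Properties of spectral covariance
for linear processes with infinite variance, {\it Lith. Math. J.} {\bf 54}
(2014), 252--276.

\bibitem{DP17} J. Damarackas and V. Paulauskas, Spectral covariance and limit
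theorems for random fields with infinite variance, {\it J. Multivariate Anal.}
{\bf 153} (2017), 156--175.

\bibitem{Hahn} M. G. Hahn, Conditions for sample-continuity and the central limit
theorem, {\it Ann. Probab.} {\bf 5} (1977), 351--360.

\bibitem{HK} M. G. Hahn and M. J. Klass, Sample-continuity of square-integrable
processes, {\it Ann. Probab.} {\bf 5} (1977), 361--370.

\bibitem{Kahane} J.-P. Kahane, {\it S\'eries de Fourier absolument convergentes},
Springer, 1970.

\bibitem{KK} T. Kawata and I. Kubo, Sample properties of weakly stationary
processes, {\it Nagoya Math. J.} {\bf 39} (1970), 7--21.

\bibitem{Kurz} J. Kurzweil, On approximation in real Banach spaces, {\it Studia
Math.} {\bf 14} (1954), 214--231.

\bibitem{LT} M. Ledoux and M. Talagrand, {\it Probability in Banach Spaces},
Springer, 1991.

\bibitem{MP} M. B. Marcus and G. Pisier, Characterizations of almost surely
continuous $p$-stable random Fourier series and strongly stationary processes,
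{\it Acta Math.} {\bf 152} (1984), 245--301.

\bibitem{MaP} B. Maurey and G. Pisier, S\'eries de variables al\'eatoires
vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de
Banach, {\it Studia Math.} {\bf 58} (1976), 45--90.

\bibitem{Paul76} V. Paulauskas, Some remarks on multivariate stable
distributions, {\it J. Multivariate Anal.} {\bf 6} (1976), 356--368.

\bibitem{Paul13} V. Paulauskas, On $\a$-covariance, long, short and negative
memories for sequences of random variables with infinite variance,
arXiv:1311.0606 (2013).

\bibitem{SD} V. Strassen and R. M. Dudley, The central limit theorem and
$\e$-entropy, in {\it Probability and Information Theory}, Lecture Notes in Math.
{\bf 89}, Springer, 1969, 224--231.

\bibitem{Tal88} M. Talagrand, Necessary conditions for sample boundedness of
$p$-stable processes, {\it Ann. Probab.} {\bf 16} (1988), 1584--1595.

\bibitem{Tal90} M. Talagrand, Characterization of almost surely continuous
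1-stable random Fourier series and strongly stationary processes, {\it Ann.
Probab.} {\bf 18} (1990), 85--91.

\end{thebibliography}

\end{document}
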